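# Loss-Agnostic Tensor Completion via Latent Subtensor Scalings: Matching Algorithms and Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Truong and Uhlmann model an order-$D$ rating tensor by one latent scale per $k$-dimensional subtensor, and they expect a single completion to be competitive under every measure of error. We study how many entries such a guarantee needs. Fix $1\le k<D$ and a finite rating scale, and put

$$\beta=\frac{k+1}{2^{D-k}}\quad\text{if } D\le 2k+1,\qquad\quad \beta=\frac{D}{2^{D-k+1}-2}\quad\text{if } D\ge 2k+2 .$$

From $n^{D-\beta}\operatorname{polylog}n$ uniformly random entries of an arbitrary $n\times\dots\times n$ rating tensor, a polynomial-time algorithm computes one forecast. For every loss with values in $[0,1]$, this forecast is within any fixed $\varepsilon$ of the best member of the model rounded to a fixed number of levels. The exponent is optimal for low-degree polynomials, and a sum-of-squares lower bound holds at the same exponent. Both lower bounds follow from a sharp inequality for minimal cycles, which extends the facet bound for balanced spheres to every $k$.

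## 1 Introduction

A recommendation system (RS) predicts unobserved ratings from a small number of latent variables. Nguyen, Truong and Uhlmann [1] derive such variables from unit consistency. Each $k$-dimensional subtensor of an order-$D$ tensor has its own positive unit, and a prediction is the product of the units of the subtensors through that entry. For $k=D-1$ this is a rank-one model. Smaller $k$ allows interactions. For example, $D=3$ and $k=1$ give a unit for each user–product, user–feature and product–feature pair.

That work leaves two questions open. Its guarantees assume *full support*, meaning that each missing entry completes a hypercube of observed entries, so one would like to know how much data is really needed. The authors also expect their completion to compete with methods tuned to any error measure, under that same measure. We ask when any efficient method can meet this standard against the whole model, with no assumption on how the ratings were generated.

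In this paper we obtain matching exponents for every $D$ and $k$, under uniform sampling and a fixed finite rating scale.

1. **Algorithm.** With $n^{D-\beta}\operatorname{polylog}n$ entries, one forecast competes with every rounded member of the model under every bounded loss. The latent units may have arbitrary magnitudes (Theorem 4).
2. **Lower bounds.** With $n^{D-\beta}/(2t^D)$ entries of a planted tensor, polynomials of degree below $t$ have no correlation with a missing entry. With polynomially fewer than $n^{D-\beta}$, sum-of-squares of polynomial degree cannot deduce that entry (Theorem 2).
3. **Structure.** A minimal set of $f$ entries that meets every $k$-dimensional subtensor an even number of times uses at most $2D+\beta(f-2^{D-k+1})$ indices. This is sharp (Theorem 1).

The third result is the main one, since it identifies the exponent. Its extremal configurations change type between $D=2k+1$ and $D=2k+2$, and our algorithm changes at the same point.

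## 2 Related Works

For $k=D-1$ the exponent $D/2$ is well known. Barak and Moitra [2] obtained it for noisy low-rank completion, and Montanari and Sun [3] gave spectral algorithms. The corresponding sum-of-squares lower bounds come from Grigoriev [4] and Schoenebeck [5]. For higher interactions, Chernikov and Towsner [6] approximate relations of bounded higher-arity VC dimension by cylinder sets, and Coregliano and Malliaris [7] study statistical learnability of completion. We know of no published determination of the computational exponent for $k<D-1$.

For $k=1$, our cycles are balanced simplicial cycles. Theorem 1 then matches the facet bound of Goff, Klee and Novik [8] for balanced spheres. Klee and Novik [9] and Oba [10] proved the edge version for normal pseudomanifolds and minimal cycles, using rigidity. For $k>1$ the objects need not be simplicial cycles, and our proof does not use rigidity. It does borrow Fogelsanger's idea [11] of merging vertices and decomposing the result into minimal cycles. For $D=3$ and $k=1$, the density $n^{-1/2}$ is also the simple-connectivity threshold of Babson, Hoffman and Kahle [12].

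The algorithm uses Gowers' box norm [13] and the energy decrement of Frieze and Kannan [14]. A forecast that serves every loss is an *omnipredictor* [15], and we obtain one from calibration and multiaccuracy as in [16]. Low-degree polynomials as a model of efficient estimation follow Schramm and Wein [17].

## 3 Method

### 3.1 Problem Set Up

Fix $1\le k<D$ and put $s=D-k$, so that a $k$-dimensional subtensor is specified by fixing $s$ coordinates. Set

$$\beta=\max\left\{\frac{k+1}{2^s},\ \frac{D}{2^{s+1}-2}\right\}.$$

The first term attains the maximum exactly when $s\le k+1$, in agreement with the abstract.

The data are an arbitrary tensor $A:[n]^D\to\{1,\dots,b\}$. Each entry belongs to the observed set $\Omega$ independently with probability $p$. Averages, inner products and operator norms use the uniform probability measure on indices. Asymptotic statements are for $n\to\infty$, with $D$, $b$ and the accuracy parameters fixed.

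**Definition 1. Latent Predictor:** A *latent score* is a sum $\varphi(x)=\sum_{|T|=s}\varphi_T(x_T)$ of arbitrary real functions of $s$ coordinates. A *latent predictor of complexity $q$* is any function of the signs of $q$ latent scores.

The logarithm of a product of units from [1] is a latent score. Cutting that product at $q$ thresholds therefore gives a latent predictor of complexity $q$. Models with a bounded number of latent classes per subtensor are also covered.

We measure correlation with latent structure by

$$\|r\|_{(s)}=\max_{|f_T|\le1}\Big|\mathbb E_x\, r(x)\prod_{|T|=s}f_T(x_T)\Big| .$$

We also use an interpolation identity. Write $(x_U,z)$ for the point equal to $x$ on $U$ and to $z$ elsewhere. There are integers $c_U$, depending only on $D$ and $s$, such that every latent score satisfies

$$\varphi(x)=\sum_{|U|\le s}c_U\,\varphi(x_U,z)\qquad\text{for all }x,z.\tag{1}$$

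Indeed, $\varphi(x)=\sum_V\sum_{U\subseteq V}(-1)^{|V\setminus U|}\varphi(x_U,z)$, and the inner sum vanishes when $|V|>s$.

**Definition 2. Cycles and Circuits:** A *vertex* is a mode together with an index. A *$t$-face* is a set of $t$ vertices from distinct modes, and an entry is identified with its $D$ vertices. A multiset of entries is a *$t$-cycle* if every $t$-face lies in an even number of them. The same then holds for smaller faces.

The *boundary* $\partial S$ consists of the $s$-faces that lie in an odd number of entries of $S$. A *cycle* means an $s$-cycle. A *circuit* is a minimal nonempty cycle with distinct entries. A set is *independent* if it contains no circuit. We write $v(S)$ for the number of vertices of $S$.

For $k=1$, the hypercubes in the full-support condition of [1] are the smallest circuits.

### 3.2 Algorithms

The algorithms are recursive, so they take a more general input than observed entries. Put $\Lambda=2\lceil\log n\rceil$. An *$\alpha$-sketch* of a tensor $r$ is a random tensor $X$ with independent entries such that

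$$\mathbb EX=r,\qquad \mathbb E|X(x)|^j\le B^jn^{\alpha(j-1)}\quad(1\le j\le\Lambda),$$

where $B=\operatorname{polylog}n$. Observing a bounded tensor at rate $n^{-\alpha}$ and multiplying by $n^\alpha$ gives such a sketch. Each step below uses fresh sketches, and the constants are set in the proofs.

> **Algorithm 1: Finding Correlations**
>
> **Input:** sketches of $r:[n]^D\to[-1,1]$, and $s$. **Output:** a short list of bounded tensors.
>
> - **Base step** ($s=D$). Average the sketches and take signs.
> - **Box step** ($s\ge k+2$, or $s=1$ with $D$ even). Split the modes into $s+1$ groups. Estimate the matrix whose $(x,x')$ entry is the product of $r$ over the other corners of the box spanned by $x,x'$. Return its leading singular vectors, clipped.
> - **Odd step** ($s=1$ with $D$ odd). Contract $r$ with the leading singular vectors of a flattening, and recurse.
> - **Slice step** ($2\le s\le k+1$). Recurse on products of two slices to build a kernel $K$ that transfers observations between slices. Then recurse on each slice of $Kr$.

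> **Algorithm 2: Forecasting**
>
> **Input:** sketches of $r_1,\dots,r_b$, and an accuracy $\delta$. Start from $\hat r=0$.
>
> - **Step 1.** For each $j$, list the output of Algorithm 1 on $(r_j-\hat r_j)/2$. Add all $\pm1$-valued functions of the vector $\lfloor\hat r(x)/\delta\rfloor$.
> - **Step 2.** If a listed $h$ has estimated correlation at least $3\gamma/4$ with $r_j-\hat r_j$, add $\gamma h/2$ to $\hat r_j$, clip to $[-1,1]$, and return to Step 1. Otherwise output $\hat r$.

### 3.3 Theoretical Analyses

#### 3.3.1 Vertices of a Circuit

We use a classical fact on Reed–Muller codes [18, 19]. Suppose that every polynomial of degree at most $t$ sums to zero over a nonempty subset of $\mathbb F_2^N$. Then the subset has at least $2^{t+1}$ points. If it has fewer than $3\cdot2^t$, it is an affine subspace of dimension $t+1$. This applies to $t$-cycles with distinct entries, once each entry is encoded by the indicator vector of its vertices.

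**Lemma 1. Small Cycles:** Let $t\ge1$, and let $L$ be a nonempty $t$-cycle with distinct entries. If exactly $i$ modes take exactly two values on $L$, then $|L|\ge2^{t+2}-2^{i+1}$.

*Proof.* Assume $|L|<2^{t+2}$. The entries through any vertex of $L$ form a $(t-1)$-cycle, of size at least $2^t$. So each mode takes at most three values. If none takes three, then $2^i\ge|L|\ge2^{t+1}$ and the claim is trivial.

Otherwise some mode has three classes, with $|L_1|\le|L_2|\le|L_3|$. Since $|L_2|<3\cdot2^{t-1}$, both $L_1$ and $L_2$ are affine $t$-spaces, and $|L_3|<2^{t+1}$. Delete this mode from the encoding. Let $U_0$ be the intersection of the direction spaces of $L_1$ and $L_2$, and let $j=\dim U_0$.

For polynomials $g$ of degree at most $t$ we have $\sum_{L_3}g=\sum_{L_1}g+\sum_{L_2}g$. If $j=t$, the right side vanishes, so $L_3$ is a $t$-cycle that is too small. Hence $j<t$.

Take any linear forms $w_1,\dots,w_j$ that restrict to coordinates on $U_0$. Choose forms $y_1,\dots,y_{t-j}$, constant on $L_2$, such that $(w,y)$ are coordinates on $L_1$. Choose forms $z_1,\dots,z_{t-j}$ in the same way with $L_1,L_2$ exchanged. A squarefree monomial of degree at most $t$ in these forms sums to $1$ over $L_3$ exactly when it is $\prod w\prod y$ or $\prod w\prod z$.

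Consider all squarefree monomials in $(w,y)$, together with those in $(w,z)$ that contain some but not all of the $z$'s. They are linearly independent on $L_3$. To see this, take a monomial of largest degree in a supposed relation. Multiply the relation by its complement in $\prod w\prod y$ or $\prod w\prod z$, respectively, and sum over $L_3$. Only the chosen monomial contributes, giving $1=0$. Counting these monomials gives $|L_3|\ge2^{t+1}-2^{j+1}$, so $|L|\ge2^{t+2}-2^{j+1}$.

It remains to show that $i\ge j$. A mode takes at most two values on an affine space. Thus $U_0$ projects nontrivially on at least $j$ modes, and in each of them $L_1$ and $L_2$ take the same two values $a,a'$.

The class of a third value would be a $(t-1)$-cycle inside $L_3$. It would be all of $L_3$, because $|L_3|<2^{t+1}$. But we may take $w_1$ to be the indicator of $a$, and then $\sum_{L_3}\prod w\prod y=1$ shows that $a$ occurs in $L_3$. So these modes take exactly two values on $L$. ∎

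**Theorem 1. Vertex Bound:** Every circuit $Z$ satisfies

$$v(Z)\le 2D+\beta\big(|Z|-2^{s+1}\big).\tag{2}$$

Equality holds for arbitrarily large circuits.

*Proof.* We induct on $s$. For $s=1$ every vertex lies in at least two entries, so $v(Z)\le D|Z|/2$, which is (2). Let $s\ge2$. We will use

$$D+1-\log_2m\le\beta\,(2^{s+1}-m)\qquad(2\le m\le2^s).\tag{3}$$

At the two endpoints this follows from the definition of $\beta$, and between them it follows by convexity.

The *star* of a vertex $u$ in $S$ is the set of entries containing $u$, and its *degree* is their number. Its *link* is the star with $u$ deleted from each entry. Call $u$ a *boundary vertex* if it lies in a face of $\partial S$. Call the other vertices of $S$ *inner*, and let $\iota(S)$ count them.

The link of an inner vertex $u$ is an $(s-1)$-cycle. This has three consequences.

- The degree of $u$ is at least $2^s$.
- A vertex that shares an entry with $u$ shares at least $2^{s-1}$.
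- The star of $u$ is itself an $(s-1)$-cycle.

Call $S$ *wide* if it is independent and every set with the same boundary has at least $2^s$ entries. Along with (2) we prove that

$$\iota(S)\le\beta|S|-1\qquad\text{for every wide }S.\tag{4}$$

Give a circuit $Z$ weight $|Z|$, and an independent set $S$ weight $|S|+2^s$. Suppose that a counterexample to (2) or (4) exists, and let $W$ be the least weight of one. Fix a kind, circuit or wide, that has a counterexample of weight $W$. Call a counterexample of this kind and weight *extremal* if it has the most inner vertices. Let $S$ be extremal.

**Step 1: lighter sets.** Let $R$ be independent, not wide, and of weight at most $W$. Choose $F$ with $\partial F=\partial R$ and $|F|<2^s$. All vertices of $F$ are boundary vertices, since their degrees are below $2^s$.

Split the symmetric difference $R\triangle F$ into circuits $Z_j$. Each has fewer than $W$ entries, so it satisfies (2). Each $F_j=Z_j\cap F$ is nonempty, and $v(F_j)\ge D+\log_2|F_j|$. By (3),

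$$v(Z_j)-v(F_j)\le\beta|Z_j\setminus F_j|-\begin{cases}1,&|F_j|\ge2,\\ \beta,&|F_j|=1.\end{cases}\tag{5}$$

Every inner vertex of $R$ is counted on the left for some $j$. Summing (5), and using (4) for lighter wide sets, gives the following.

> **(a)** If $R$ is independent of weight below $W$, then $\iota(R)\le\beta|R|$. The same holds at weight $W$ if $R$ is not wide.

For subsets of $S$ more is true.

> **(b)** If $R\subseteq S$ is independent, has weight below $W$, and $|R|\ge2^s$, then $\iota(R)\le\beta|R|-1$.

If $R$ is wide, this is (4). Otherwise $R\ne F$, and (5) proves (b) unless some $F_j$ is a single entry $y$.

In that case $y\notin S$, since otherwise $Z_j$ would be a proper subcycle of a circuit or a cycle in an independent set. Replace $Z_j\setminus\{y\}$ by $y$ in $S$. The boundary is unchanged, and subcycles of the new set correspond to subcycles of $S$, so the kind is unchanged. We lose $|Z_j|-2$ entries and, by (5), at most $\beta(|Z_j|-2)$ inner vertices. This gives a lighter counterexample, a contradiction.

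**Step 2: two properties of $S$.** The link of each inner vertex $u$ is a minimal $(s-1)$-cycle. Otherwise, rename $u$ to a new vertex on a proper subcycle of its link. This preserves the boundary, creates no subcycles, and increases $\iota$.

If $S$ is wide, every entry contains an inner vertex. Indeed, $\iota(S)>\beta2^s-1\ge1$. Deleting an entry with no inner vertex would keep all inner vertices, and hence at least $2^s$ entries. Then (b) would give (4).

**Step 3: a vertex of small degree.** When $S$ is wide, call two vertices of one mode a *pole pair* if identifying them cancels all of $\partial S$. When $S$ is a circuit, there are no pole pairs by convention. Let $i(u)$ count the modes in which the link of $u$ takes exactly two values, forming a pole pair. We claim that some inner vertex satisfies

$$\deg u<2^{s+1}-2^{i(u)+1}.\tag{6}$$

Suppose not. For a circuit this gives $v(S)\le D|S|/(2^{s+1}-2)\le\beta|S|$. That implies (2), because $2^{s+1}\beta\le2D$.

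Now let $S$ be wide, and let $\Sigma$ be the set of modes that have a pole pair. The pair $\{w_c,w_c'\}$ in such a mode $c$ is unique, and

$$\partial S=\prod_{c\in\Sigma}\{w_c,w'_c\}\times C,$$

where $C$ is a nonempty set of $t$-faces and $t=s-|\Sigma|$.

Define the *load* of an entry as the sum of $1/\deg u$ over its inner vertices. The total load is $\iota(S)$. Suppose an entry contains $\sigma$ poles and $j$ other boundary vertices. Its inner vertices have $i(u)\le\sigma$. If $\sigma<s$, then (3) bounds its load by

$$\frac{D-\sigma-j}{2^{s+1}-2^{\sigma+1}}\le\beta-\frac j{2^{s+1}}.$$

If $\sigma=s$, its load is at most $k/2^s\le\beta-2^{-s}$.

If $t=0$, at least $2^s$ entries have $\sigma=s$, and (4) follows. If $t\ge1$, each vertex of $C$ has degree at least $2^{s-1}$ by Step 2. So (4) also follows if $C$ has at least four vertices.

Suppose then that $t\ge1$ and $C$ has at most three vertices. There are $k+t$ modes outside $\Sigma$. The number of faces of $C$ on any $t$ of them has the same parity, namely that of the number of entries of $S$ containing all the $w_c$.

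- Suppose no mode has two vertices of $C$. By parity, $C$ consists of all the $t$-faces of one tuple $y$. Then $\prod_c\{w_c,w_c'\}\times\{y\}$ has boundary $\partial S$ and fewer than $2^s$ entries, although $S$ is wide.
- Suppose some mode has at least two. Then $t\le2$. If $t=2$, then $C$ consists of two faces that differ in one mode. If $t=1$, parity forces the same conclusion. This gives a pole pair outside $\Sigma$.

Both cases are contradictions, which proves the claim.

**Step 4: merging.** Among extremal $S$ and inner vertices $u$ satisfying (6), choose a pair for which the link of $u$ has the fewest nonconstant modes. By Lemma 1 with $t=s-1$, some mode takes exactly two values $w,w'$ on this link, and they are not a pole pair. Identify $w$ and $w'$, keeping the name of a boundary vertex if there is one.

First suppose that $S$ is a circuit whose image consists entirely of duplicate pairs. Then $S=\{w,w'\}\times L$, where $L$ is a minimal $(s-1)$-cycle of order $D-1$. The coefficient in (2) for $(D-1,s-1)$ is at most $2\beta$, by the definition of $\beta$ and by (3) with $m=4$. Induction on $s$ gives

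$$v(S)=v(L)+2\le2D+2\beta(|L|-2^s),$$

which is (2).

In all other cases we choose $R\subsetneq S$ whose image is a cycle, and let $S'$ be the image of $S\setminus R$.

- If $S$ is a circuit, choose $R$ so that $S'$ is a circuit. Then $|R|\le|S|-2^{s+1}$.
- If $S$ is wide, choose $R$ maximal. Then $S'$ is independent. It is nonempty because $w,w'$ are not a pole pair.

In both cases $R$ is independent and has weight below $W$. Put $e=0$ if both $w$ and $w'$ are boundary vertices of $S$, and $e=1$ otherwise. If $e=1$, then $\partial S'=\partial S$, so $S'$ is of the same kind as $S$.

*Case $|R|\ge2^s$.* An inner vertex of $S$ other than $w,w'$ either has its star in $R$ or is inner for $S'$. The identification loses at most $e$ more. By (b),

$$\iota(S)\le\iota(R)+\iota(S')+e\le\beta|R|+\iota(S')+e-1 .$$

If $e=1$, apply (2) or (4) to the lighter set $S'$. If $e=0$, apply (a). Either way, $S$ is not a counterexample.

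*Case $|R|<2^s$.* No inner vertex has its whole star in $R$, so $u$ survives in $S'$. In the entries of $S'$ that contain $u$, rename the merged vertex to a new vertex, and call the result $S^*$. The star of $u$ in $S'$ is an $(s-1)$-cycle, so the new vertex is inner and $\partial S^*=\partial S'$. No subcycles are created.

We check that if $w,w'$ are both inner, the merged vertex still occurs in $S^*$. The star of $w$ is not contained in that of $u$, since it would give a proper subcycle of the link of $u$. So $w$ shares at least $2^{s-1}$ entries with another vertex in the mode of $u$. The image of $R$ is too small to contain a circuit, so it consists of duplicate pairs. Hence only $|R|/2<2^{s-1}$ entries of $R$ contain $w$, and some entry containing $w$ but not $u$ survives.

It follows that $\iota(S^*)\ge\iota(S)+1-e$.

If $e=0$, then $\iota(S^*)>\beta|S^*|$. By (a), $S^*$ is wide of weight $W$. It has more inner vertices than $S$, a contradiction.

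If $e=1$, then $S^*$ is a counterexample of the same kind as $S$. Hence $R$ is empty and $S^*$ is extremal. The degree of $u$ and the value $i(u)$ are unchanged, but the link of $u$ has one fewer nonconstant mode. This contradicts our choice and proves (2).

**Equality.** Suppose $s\le k+1$. Split $k+1$ of the modes into two groups, and take the $2m$ edges of a $2m$-gon whose vertices alternate between the groups. Take the product with $\{1,2\}^{s-1}$ in the other modes. This circuit has $2^sm$ entries and $(k+1)m+2(s-1)$ vertices, which gives equality.

Suppose $s\ge k+2$. Split the modes into $s+1$ groups. Two entries with no common vertex span a box with $2^{s+1}$ corners, which is a circuit with $2D$ vertices. Repeatedly attach a new box along one entry and delete that entry. The result is a circuit, because by parity a boundary supported on one entry is either empty or the whole boundary of that entry. Each attachment adds $D$ vertices and $2^{s+1}-2$ entries, which again gives equality. ∎

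#### 3.3.2 Lower Bounds

Give each $s$-face $\tau$ an independent uniform sign $\xi_\tau$, and put $G(x)=\prod_{\tau\subset x}\xi_\tau$. The *planted tensor* $A$ is obtained by flipping each entry of $G$ independently with probability $\eta<1/2$. Thus $G$ is a latent predictor of complexity $\binom Ds$ with expected error rate $\eta$.

**Theorem 2. Low-Degree and Sum-of-Squares Bounds:** Fix an entry $x$.

1. Let $p\le n^{-\beta}/(2t^D)$, where $t\ge1$. With probability at least $1-2n^{-\beta}$ over $\Omega$, the sign $G(x)$ is independent of every set of fewer than $t$ observed ratings. Consequently, every polynomial of degree below $t$ in the observed ratings is uncorrelated with $G(x)$, even if its coefficients depend arbitrarily on $\Omega$.
2. Let $p\le n^{-\beta-\gamma}$ for a fixed $\gamma>0$. Consider the parity equations in unknown signs that prescribe the value $G(y)$ at every $y\in\Omega$ and the wrong value $-G(x)$ at $x$. With probability $1-o(1)$, their sum-of-squares relaxation of degree $n^c$ is feasible, where $c=c(D,\gamma)>0$.

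*Proof.* (1) Assume $x\notin\Omega$. Dependence requires a circuit through $x$ in $\Omega\cup\{x\}$ with $f\le t$ entries. By (2) and (3), such a circuit has at most $\beta(f-2)$ vertices outside $x$. There are at most $f^{D(f-1)}$ patterns of equalities among its indices. So the expected number of these circuits is at most

$$\sum_{2\le f\le t}f^{D(f-1)}n^{\beta(f-2)}p^{f-1}\le n^{-\beta}\sum_{f\ge2}2^{-(f-1)}=n^{-\beta}.$$

Also $\Pr(x\in\Omega)\le n^{-\beta}$.

(2) Put $t=\lfloor n^{\gamma/(4D)}\rfloor$. As in part 1, we may assume that $x\notin\Omega$ and that $x$ lies in no circuit of $\Omega\cup\{x\}$ of size at most $t$. The expected number of nonempty $Y\subseteq\Omega$ with $|Y|\le t$ and $v(Y)\le(\beta+\gamma/2)|Y|$ is at most $\sum_{f\ge1}(t^Dn^{-\gamma/2})^f=o(1)$. So we may also assume

$$v(Y)\ge(\beta+\gamma/2)(|Y|-1)\qquad\text{for }Y\subseteq\Omega\cup\{x\},\ |Y|\le t.$$

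Let such a $Y$ be independent. Apply (1) to indicators of faces, sum over $Y$, and reduce modulo two. Only faces that occur an odd number of times remain, and each of these lies in a face of $\partial Y$. This gives a set $F$ with $\partial F=\partial Y$ and $|F|\le2^s|\partial Y|$.

The set $Y\triangle F$ splits into at most $|F|$ circuits, so Theorem 1 gives $v(Y)\le\beta|Y|+O(|\partial Y|)$. Therefore

$$|Y|\le C(|\partial Y|+1)\tag{7}$$

for a constant $C=C(D,\gamma)$.

Now derive equations by multiplying two earlier ones, allowing at most $w=t/(2C)-1$ variables in each. We claim that every derived equation is the product of the original equations over an independent set of at most $t/2$ entries. Indeed, a product of two such equations corresponds to at most $t$ entries. Removing circuits from this set does not change the equation, because they avoid $x$ and the true signs satisfy their equations. Then (7) restores the bound $t/2$.

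In particular, $1=-1$ is never derived. By [4, 5], a parity system with no refutation of width $w$ has a feasible sum-of-squares relaxation of degree $\Omega(w)$. ∎

#### 3.3.3 Finding Correlations

For $\alpha<D$, call $(D,s)$ *$\alpha$-learnable* if for every $\varepsilon>0$ there are a constant $\gamma>0$ and a polynomial-time algorithm with the following property. From $\operatorname{polylog}n$ independent $\alpha$-sketches of $r:[n]^D\to[-1,1]$, it lists $O(1)$ tensors with values in $[-1,1]$. If $\|r\|_{(s)}\ge\varepsilon$, then with probability $1-o(1)$ some listed $h$ has $\langle r,h\rangle\ge\gamma$.

Sketches have two closure properties.

- **(S1)** The product of two independent $\alpha$-sketches is a $2\alpha$-sketch.
- **(S2)** Averaging an $\alpha$-sketch over $d$ modes, with fixed bounded weights, gives a $\max(\alpha-d,0)$-sketch.

For (S2), expand the $j$-th power. There are at most $j^j$ equality patterns. A pattern with $i$ distinct indices has probability at most $n^{-d(j-i)}$ and moment at most $B^jn^{\alpha(j-i)}$.

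**Lemma 2. Calibrated Forecasts:** Suppose $(D,s)$ is $\alpha$-learnable, and fix $b$ and $\delta$. From $\operatorname{polylog}n$ $\alpha$-sketches of tensors $r_1,\dots,r_b$ with values in $[-1,1]$, Algorithm 2 finds, with probability $1-o(1)$, a forecast such that

$$\|r_j-\hat r_j\|_{(s)}\le\delta,\qquad\big|\langle r_j-\hat r_j,\ \psi(\lfloor\hat r/\delta\rfloor)\rangle\big|\le\delta\tag{8}$$

for all $j$ and all $\psi:\mathbb Z^b\to[-1,1]$. For $b=1$, the sign $h$ of $\hat r$, taken as $+1$ at zero, satisfies

$$\langle r,h\rangle\ge\|r\|_{(s)}-2\delta.\tag{9}$$

*Proof.* Choose $\gamma\le\delta$ so that, whenever (8) fails, some listed tensor has correlation at least $\gamma$ with the residual. A fresh sketch estimates each correlation with variance at most $B^2n^{\alpha-D}=o(1)$. So the algorithm stops only when (8) holds.

Each update has true correlation at least $\gamma/2$, and so lowers $\sum_j\|r_j-\hat r_j\|_2^2$ by at least $\gamma^2/4$. Hence there are $O(1)$ rounds. Finally,

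$$\langle r,h\rangle\ge\|\hat r\|_1-\delta\ge\|\hat r\|_{(s)}-\delta\ge\|r\|_{(s)}-2\delta.\qquad∎$$

**Lemma 3. Spectral Estimate:** Let $x,z,x'$ be fixed-length tuples of variables in $[n]$, with $x$ and $x'$ of equal length. Let $|r|\le1$ and

$$M(x,x')=\mathbb E_z\prod_jr(y_j),$$

where each $y_j$ lists $D$ of these variables. Suppose that, for every set $U$ of variables from $(z,x')$, at most $|U|/\alpha$ factors use only variables from $x$ and $U$. Suppose the same with $x,x'$ exchanged. Then $\operatorname{polylog}n$ $\alpha$-sketches give an estimate with $\|\hat M-M\|=o(1)$, with probability $1-o(1)$.

*Proof.* Replace factor $j$ by its own average $r+Y_j$ of $t$ sketches. By the Marcinkiewicz–Zygmund inequality,

$$\mathbb E|Y_j(y)|^m\le\theta^mn^{\alpha(m-1)}\quad(2\le m\le\Lambda),\qquad\theta=O\big(B\sqrt{\Lambda/t}\big).$$

Take $t$ large enough that $\theta\le1$. Expand $\hat M-M$ into $O(1)$ matrices $N$, each containing at least one centered factor $Y_j$. Let $V$ be the total number of variables.

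The trace of $(NN^*)^{\Lambda/2}$ is an average over closed walks with $\Lambda$ steps. Each step chooses a new $z$ and a new endpoint. Take expectations over the sketches and then absolute values. We may now drop the closing condition at a cost of $n^V$.

Call an occurrence of an entry of some $Y_j$ a *repeat* if that entry occurred at an earlier step. A walk with $\rho$ repeats contributes at most $\theta^\Lambda n^{\alpha\rho}$.

Given the past, each new variable independently takes a previously seen value with probability at most $V\Lambda/n$. If $U$ is the set of variables that do so, the step has at most $|U|/\alpha$ repeats. Each step therefore multiplies the average of $n^{\alpha\rho}$ by at most

$$\sum_U(V\Lambda/n)^{|U|}n^{|U|}\le(1+V\Lambda)^V.$$

Thus $\mathbb E\|N\|^\Lambda\le n^V\big(\theta(1+V\Lambda)^V\big)^\Lambda$. Choose a polylogarithmic $t$ with $\theta(1+V\Lambda)^V\le1/\log n$, and apply Markov's inequality. ∎

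**Theorem 3. Learnability:** For all $1\le s<D$, the pair $(D,s)$ is $\beta$-learnable.

*Proof.* We induct on $D$. The auxiliary pair $(s,s)$ is $0$-learnable by averaging and taking signs, since its norm is $\|r\|_1$. Assume $\|r\|_{(s)}\ge\varepsilon$.

Clipping a vector with $\|u\|_2=1$ at $\pm\tau$ changes it by at most $1/\tau$ in $L^1$. So a unit vector with constant correlation yields a bounded tensor with constant correlation.

**Box step.** Here $\beta=D/(2^{s+1}-2)$. If $s\ge k+2$, use groups of sizes $k,1,\dots,1$. If $s=1$ and $D$ is even, use two equal groups. For $\omega\in\{0,1\}^{s+1}$, let $x^\omega$ agree with $x'$ on the groups where $\omega$ is $1$, and with $x$ elsewhere. Put

$$M(x,x')=\prod_{\omega\ne\mathbf 0,\mathbf 1}r(x^\omega).$$

A set $U$ that contains exactly $j\le s$ whole groups accounts for $2^j-1$ factors. When $s\ge k+2$ we have $\beta(2^s-1)=D/2\le s$, so $\beta(2^j-1)\le j\le|U|$ by convexity. When $s=1$, a group has $\beta$ modes. The set of all $D$ variables accounts for $D/\beta$ factors. So Lemma 3 applies with $\alpha=\beta$.

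Every function of $s$ coordinates ignores some group. Applying Cauchy–Schwarz once per group gives the box-norm inequality

$$\langle r,Mr\rangle=\mathbb E\prod_\omega r(x^\omega)\ge\lambda:=\varepsilon^{2^{s+1}}.$$

The Hilbert–Schmidt norm of $M$ is at most $1$. Hence $\hat M$ has $O(1)$ singular values above $\lambda/2$. Let $P$ project onto their left singular vectors. Then $|\langle Pr,\hat Mr\rangle|\ge\lambda/4$, so $\|Pr\|_2\ge\lambda/8$. Up to sign, one of these vectors has constant correlation with $r$.

**Odd step.** Let $D=2d+1$ and $s=1$. For $x,x'\in[n]^d$ and $z\in[n]^{d+1}$, put

$$M(x,x')=\mathbb E_z\,r(x,z)r(x',z).$$

One factor requires $|U|\ge d+1$, and two require $|U|=D$. So Lemma 3 applies with $\alpha=D/2$.

Let $f(x)g(z)$ be a product witnessing $\|r\|_{(1)}\ge\varepsilon$. Let $P$ project onto the $O(1)$ left singular vectors of $\hat M$ with singular values above $\varepsilon^2/8$. For $f'=f-Pf$ we have

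$$\|\mathbb E_xf'(x)r(x,\cdot)\|_2^2=\langle f',Mf'\rangle\le\varepsilon^2/4.$$

Hence $|\langle r,Pf\otimes g\rangle|\ge\varepsilon/2$. For one of the clipped and rescaled singular vectors $u$, the tensor $r'(z)=\mathbb E_xu(x)r(x,z)$ therefore has $\|r'\|_{(1)}$ bounded below by a constant.

By (S2), $r'$ has $\tfrac12$-sketches. Induction gives a tensor $h$ that correlates with $r'$, and we list $u\otimes h$.

**Slice step.** Here $\beta=(k+1)/2^s$. By induction, $(D-1,s-1)$ is $2\beta$-learnable and $(D-1,s)$ is $\max(\beta-1,0)$-learnable.

Write entries as $(a,y)$ with $a\in[n]$. A kernel acts by

$$(Kr)(a,y)=\mathbb E_{a'}K(a,a',y)\,r(a',y).$$

We construct known bounded kernels $K_t$, starting from $K_0=0$, and put $r_t=r-K_tr$. Cauchy–Schwarz in $y$ removes the factors that do not involve $a$, and gives

$$\|r_t\|_{(s)}^2\le\mathbb E_{a,a'}\big\|r_t(a,\cdot)\,r_t(a',\cdot)\big\|_{(s-1)}.\tag{10}$$

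For a fresh sketch $X$, each slice of $X-K_tX$ is a $\beta$-sketch of the corresponding slice of $r_t$. By (S1), each product in (10) has $2\beta$-sketches.

Apply (9) to each product after rescaling, and call the output $H(a,a',\cdot)$. By Markov's inequality, all but an $o(1)$ fraction of these calls succeed, with probability $1-o(1)$. With sufficiently small constant accuracy, we obtain

$$\langle r_t,Hr_t\rangle\ge\zeta:=\varepsilon^2/8\qquad\text{whenever }\|r_t\|_{(s)}\ge\varepsilon/2.$$

Set $I-K_{t+1}=(I-\zeta H)(I-K_t)$. The entries of $K_t$ are bounded by $(1+\zeta)^t$, and $\|Hr_t\|_2\le\|r_t\|_2$. So $\|r_t\|_2^2$ starts at most $1$ and falls by at least $\zeta^2$ in each round, until $\|r_t\|_{(s)}<\varepsilon/2$. This happens for some $t\le\zeta^{-2}+1$. For that $t$,

$$\mathbb E_a\|(K_tr)(a,\cdot)\|_{(s)}\ge\|K_tr\|_{(s)}\ge\varepsilon/2.$$

By (S2), each slice of $K_tr$ has $\max(\beta-1,0)$-sketches. Applying (9) to every slice gives $h$ with

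$$\langle r,K_t^*h\rangle=\langle K_tr,h\rangle\ge\varepsilon/4.$$

We list the rescaled tensor $K_t^*h$ for each $t\le\zeta^{-2}+1$.

The recursion has depth at most $D$. Each call makes polynomially many further calls, and calls for different slices share their sketches. So the time is polynomial and the number of sketches is polylogarithmic. ∎

#### 3.3.4 Latent Units of Arbitrary Magnitude

Unit consistency puts no bound on the latent units, so they cannot simply be discretized. The next lemma is of the type proved in [6]. We give a direct proof.

**Lemma 4. Approximation by Latent Classes:** For all $q$ and $\varepsilon>0$ there is a $Q$, independent of $n$, with the following property. Outside an $\varepsilon$ fraction of entries, every latent predictor of complexity $q$ equals a function of $(f_T(x_T))_{|T|=s}$, where each $f_T$ takes at most $Q$ values.

*Proof.* The property is preserved under combining boundedly many functions. So it suffices to treat the sign of one score.

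First consider a comparison between $g(x_T)$ and $g'(x_{T'})$. Given $x_{T\cap T'}$, the two values are independent. Cut the line at the conditional $1/m,2/m,\dots$ quantiles of $g$, making each cut point its own cell. The cells containing $g$ and $g'$ are functions of $x_T$ and $x_{T'}$, respectively. They determine the comparison unless both values lie in the same open interval, which has probability at most $1/m$.

Now let $\varphi$ be a latent score. Call $x$ *good* if, for at least a $\gamma$ fraction of $z$, it maximizes $|\varphi|$ among the $2^D$ corners $(x_U,z)$. Let $\mu$ be the density of points that are not good. By Cauchy–Schwarz, at least a $\mu^{2^D}$ fraction of boxes have no good corner. Every box has a maximizing corner, so $\mu^{2^D}\le2^D\gamma$.

Take $\gamma$ small, and then choose boundedly many base points at random. For some such choice, all but a small fraction of $x$ have a base point $z$ with

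$$m(x,z):=\max_{|U|\le s}|\varphi(x_U,z)|\le|\varphi(x)|.$$

Use the base point with the smallest $m(x,z)$. If this value is zero, then $\varphi(x)=0$ by (1). Otherwise (1) determines the sign of $\varphi(x)$ from the ratios $\varphi(x_U,z)/m(x,z)$, known to within $1/(2\sum_U|c_U|)$.

The choice of base point and these approximate ratios are determined by boundedly many comparisons of the first kind. ∎

## 4 Recommendation System Procedure

**Definition 3. Recommendation from a Forecast:** Run Algorithm 2 on the tensors $r_j=\mathbf 1[A=j]$, and put $\bar r=\delta\lfloor\hat r/\delta\rfloor$. Given a finite set of actions and a loss $\ell(a,j)\in[0,1]$, recommend

$$\hat a(x)\in\arg\min_a\sum_j\bar r_j(x)\,\ell(a,j),$$

breaking ties by a fixed rule.

The forecast is computed once, before the loss is known.

**Theorem 4. Competitiveness under Every Bounded Loss:** Fix $D,k,b,q$ and $\varepsilon>0$. There are constants $C$ and $\delta>0$ such that the following holds for every tensor $A$, whenever $p\ge n^{-\beta}(\log n)^C$. The forecast is computed in polynomial time, and with probability $1-o(1)$,

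$$\mathbb E_x\,\ell(\hat a(x),A(x))\le\mathbb E_x\,\ell(h(x),A(x))+\varepsilon$$

simultaneously for all finite action sets, all losses with values in $[0,1]$, and all latent predictors $h$ of complexity $q$.

*Proof.* The union of $t$ independent samples of rate $n^{-\beta}$ has rate at most $tn^{-\beta}$. So thinning $\Omega$ and splitting it at random supplies the required independent $\beta$-sketches. Theorem 3 and Lemma 2 give (8).

The recommendation is a function of $\lfloor\hat r/\delta\rfloor$. By the second part of (8) and the choice of $\hat a$,

$$\sum_j\langle r_j,\ell(\hat a,j)\rangle\le\sum_j\langle\bar r_j,\ell(\hat a,j)\rangle+2b\delta\le\sum_j\langle\hat r_j,\ell(h,j)\rangle+3b\delta.$$

By Lemma 4, each $\ell(h,j)$ is within $\varepsilon/(4b)$ in $L^1$ of a sum of at most $Q'$ products $\prod_Tf_T$ with $|f_T|\le1$. Here $Q'$ does not depend on $n$, $h$ or $\ell$.

By the first part of (8), replacing each $\hat r_j$ by $r_j$ on the right costs at most $bQ'\delta+\varepsilon/2$ in total. Take $\delta=\varepsilon/(2b(Q'+3))$. ∎

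**Corollary 1. MAE and RMSE:** For fixed $D,k,b,\varepsilon$, one forecast from $n^{D-\beta}\operatorname{polylog}n$ uniformly random entries suffices for both mean absolute error and root-mean-square error. With probability $1-o(1)$, its recommendations for each measure are within $\varepsilon$ of the best product of positive subtensor units, clipped to $[1,b]$.

*Proof.* Round the clipped product to a fine fixed grid. This is a latent predictor of bounded complexity. Apply Theorem 4 to the normalized absolute and squared losses. ∎

## 5 Results and Discussion

The table gives the sample exponent $D-\beta$. Bold entries come from chains of boxes, and the others from products of a polygon and a cube.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| $D=2$ | 1 | | | | |
| $D=3$ | 5/2 | 3/2 | | | |
| $D=4$ | **26/7** | 13/4 | 2 | | |
| $D=5$ | **29/6** | 37/8 | 4 | 5/2 | |
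| $D=6$ | **183/31** | **29/5** | 11/2 | 19/4 | 3 |

The planted model has $2^{O(n^{D-k})}$ members, so exhaustive search learns it to fixed accuracy from $O(n^{D-k})$ entries. Since $\beta<k$ for every $D\ge3$, low-degree methods need polynomially more data in every case except matrices.

The planted instance also applies to the positive model of [1]. Give face $\tau$ the unit $2^{\xi_\tau}$, and predict $+1$ exactly when the product of units equals $2^{\binom Ds}$. This rounded prediction has expected accuracy $\frac12+2^{-\binom Ds}(1-2\eta)$. To compete with it under zero–one loss, for small $\varepsilon$, a method must correlate with $G$.

Theorem 2 concerns low-degree polynomials and sum-of-squares, not all polynomial-time algorithms. Without noise, Gaussian elimination solves the planted equations. Particular losses or noise models may also need fewer entries. Our forecast need not itself be a product of units, and its constants are large. We report no experiments.

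## 6 Conclusion and Future Work

For every order and subtensor dimension, $n^{D-\beta}\operatorname{polylog}n$ uniformly sampled ratings on a fixed finite scale suffice to compete with the rounded latent-unit model under all bounded losses. Low-degree and sum-of-squares lower bounds hold at the same exponent, which is the largest possible growth rate of vertices per entry in a circuit. Natural next questions concern unequal mode sizes, arbitrary families of scaled subtensors, and nonuniform sampling.
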